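# Barriers in the liquid Hopfield model: localized escape from hypersymmetric targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The liquid Hopfield model of Braz Teixeira, Carugno, Neri and Sartori describes a mixture of $N$ components that stores $p$ target compositions as local minima of its grand potential. For hypersymmetric targets, which are random columns of a Sylvester–Hadamard matrix, the curvature of these minima is bounded below independently of $N$ and $p$. We ask how deep the minima are. For fixed parameters inside the retrieval region and a fixed load $p/N>0$, we prove that with high probability the depth vanishes as $N$ grows. Below an explicit critical load it has exact order $1/(\log N\log\log N)$. Above that load it is asymptotic to $E/N$, where $E$ is the barrier of an explicit function of one variable. The squared distance to the nearest other stationary state has the same two orders, separated by its own explicit critical load. In contrast, generic targets enriched in half of the components keep a depth of order one at small load.

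**Significance statement.** A liquid phase holds its composition reliably only if a free-energy barrier protects it. We show that a mixture can pass the usual test of local stability by a fixed margin while its barrier per molecule tends to zero. The escape routes rearrange only a vanishing fraction of the components at a time.

## INTRODUCTION

Cells maintain liquid phases whose compositions are controlled, although the phases draw on a common pool of components. Each phase must withstand small perturbations, and also the rare large fluctuations that could carry it to another composition.

Theories of such mixtures have followed three routes. The first studies instabilities caused by random interactions [2]. The second optimizes the interactions numerically [3, 4]. The third is the liquid Hopfield model [1], in which the affinity matrix projects onto the targets and a cubic repulsion stabilizes them. Ref. [1] finds the exact spinodals for hypersymmetric targets and shows that up to $N-1$ targets can be stable together. Later work extends the stability criterion to phase-separated states [5].

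These analytical criteria concern the Hessian. They leave open a basic question: *how high is the barrier around a retrieval state, and how does it depend on the number of targets?*

We answer this question for hypersymmetric targets. Two escape mechanisms compete. One rearranges a small, algebraically structured group of components and is available at every positive load. The other displaces a single component and is available only above a critical load. We compute that load and prove matching lower bounds for both mechanisms.

We first define the depth of a retrieval state, then describe the two mechanisms, and finally compare with other targets. All proofs are in the Supplementary Information (SI).

## RESULTS

**Thermodynamics of retrieval states.** We use rescaled densities $x_i=N\rho_i$, and write $\langle f\rangle=N^{-1}\sum_i f_i$ and $\|f\|^2=\langle f^2\rangle$. The grand-potential functional of Ref. [1] is

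$$\omega(x)=\langle\phi(x)\rangle+\phi_0(\langle x\rangle)-\frac{v_2}{2}\|Px\|^2,\qquad x_i\ge0,\quad\langle x\rangle\le1. \tag{1}$$

Here $\phi(t)=t\log t+v_3t^3/6$ and $\phi_0(\rho)=(1-\rho)\log(1-\rho)-\mu_N\rho$, with $v_2,v_3>0$. The matrix $P=J/N$ is the orthogonal projector onto the span $V$ of the targets $\gamma^\alpha\in\{\pm1\}^N$, $\alpha\in T$. Every target has zero mean.

The retrieval states are $x^\alpha=\rho_*(1+a_*\gamma^\alpha)$, where $\rho_*,a_*\in(0,1)$ solve

$$a_*=\tanh[a_*\rho_*(v_2-v_3\rho_*)],\qquad \frac{\rho_*\sqrt{1-a_*^2}}{1-\rho_*}=e^{\mu_N-v_3\rho_*^2(1+a_*^2)/2}. \tag{2}$$

Let $x_\pm=\rho_*(1\pm a_*)$ and $d_\pm=\phi''(x_\pm)=1/x_\pm+v_3x_\pm$. Throughout, the parameters are fixed in the interior of the retrieval region of Ref. [1], which means

$$\kappa:=\min(d_+,d_-)-v_2>0. \tag{3}$$

The Hessian at $x^\alpha$ is then at least $\kappa$.

The densities $x_\pm$ are the two wells of $W(t)=\phi(t)-v_2t^2/2-[\phi'(x_+)-v_2x_+]t$. Direct integration gives

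$$W(x_+)-W(x_-)=2\rho_*(\operatorname{artanh}a_*-a_*)-\tfrac23v_3\rho_*^3a_*^3. \tag{4}$$

We call the set of parameters where (4) vanishes the *Maxwell surface*.

**Depth and isolation of a minimum.** The *depth* of $x^\alpha$ is

$$B_\alpha=\inf_{\text{paths}}\ \max_t\,[\omega(x(t))-\omega(x^\alpha)], \tag{5}$$

where the paths are continuous, start at $x^\alpha$, and end at any state $x\ne x^\alpha$ with $\omega(x)\le\omega(x^\alpha)$. Its *isolation* is

$$R_\alpha=\inf\{\|x-x^\alpha\|^2:\ x\ne x^\alpha,\ \nabla\omega(x)=0\}. \tag{6}$$

The isolation bounds the squared radius of any ball from which gradient descent always retrieves the target.

For hypersymmetric targets, $N=2^k$ and each nonconstant Sylvester–Hadamard column is a target independently with probability $\lambda$. We call $\lambda$ the *load*, since $p\approx\lambda N$ (see *Materials and Methods* for fixed $p$). The relevant scales are

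$$L=\frac{\log N}{\log(e/\lambda)},\qquad \Lambda=L\log(2+L). \tag{7}$$

At fixed load, $\Lambda$ has order $\log N\log\log N$.

"With high probability" means with probability $1-O(N^{-2})$. The positive constants $c,C$ depend only on the model parameters and on quantities declared fixed.

**Degenerate paths between targets.** The first mechanism converts one target into another in many small steps.

**Theorem 1.** *For hypersymmetric targets with $N^{-1/3}\le\lambda\le1$, the following hold with high probability.*

*(a) Any two retrieval states are joined by a chain of distinct local minima, all with the same value of $\omega$ and with Hessian at least $\kappa$. Consecutive minima differ in at most $CN/\Lambda$ components. On the segment between them, $\omega$ rises by at most $C/\Lambda$.*

*(b) Off the Maxwell surface, if $L\ge C$, every retrieval state is joined to a state of strictly lower $\omega$ by a path that rises by at most $C/\Lambda$.*

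In particular $B_\alpha,R_\alpha\le C/\Lambda$, although the curvature $\kappa$ does not depend on $N$.

**Effective potential of a single component.** The second mechanism displaces one component from $x_\pm$ to $x_\pm+t$ while the others relax. The susceptibility of that component turns out to be

$$g_\pm(\lambda)=\frac{(1-\lambda)^2}{d_\pm}+2\lambda(1-\lambda)\,\frac{2d_\mp-v_2}{2d_+d_--v_2(d_++d_-)}+\frac{\lambda^2}{d_\pm-v_2}. \tag{8}$$

Put $b_\pm(t)=\phi(x_\pm+t)-\phi(x_\pm)-\phi'(x_\pm)t$. To leading order, the displacement costs $e_\pm(t)/N$, where

$$e_\pm(t)=b_\pm(t)-\tfrac12s_\pm(\lambda)t^2,\qquad s_\pm(\lambda)=d_\pm-\frac1{g_\pm(\lambda)}. \tag{9}$$

The effective self-attraction $s_\pm(\lambda)$ increases from $0$ to $v_2$ as the load goes from $0$ to $1$. Define

$$s^R_\pm=\inf_t\frac{b_\pm'(t)}{t},\qquad s^B_\pm=\inf_t\frac{2b_\pm(t)}{t^2}, \tag{10}$$

with infima over $t>-x_\pm$, $t\ne0$. The potential $e_\pm$ acquires a second minimum when $s_\pm$ exceeds $s_\pm^R$. That minimum becomes negative when $s_\pm$ exceeds $s^B_\pm$. The corresponding critical loads are

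$$\lambda_X=\sup\{\lambda\in[0,1]:\ s_+(\lambda)<s_+^X\text{ and }s_-(\lambda)<s_-^X\},\qquad X\in\{R,B\}. \tag{11}$$

Given (10), they are found by solving quadratic equations. They satisfy $0<\lambda_R\le\lambda_B\le1$ and $\lambda_R<1$, and $\lambda_B=1$ exactly on the Maxwell surface.

For $\lambda>\lambda_B$, the potential (9) that belongs to the shallower well of $W$ has a unique local maximum. We denote its height by $E(\lambda)$. These facts are proved in Sec. I of the SI.

**Barriers as a function of load.** Our main result is that the two mechanisms determine the depth and the isolation.

**Theorem 2.** *For hypersymmetric targets, each of the following holds with high probability, simultaneously for all $\alpha\in T$.*

*(a) Let $X\in\{R,B\}$ and fix $\lambda'<\lambda_X$. If $N^{-1/3}\le\lambda\le\lambda'$, then*
$$c/\Lambda\le X_\alpha\le C/\Lambda.$$

*(b) For fixed $\lambda\in(\lambda_R,1]$, we have $c/N\le R_\alpha\le C/N$. There is another local minimum within squared distance $C/N$ of $x^\alpha$.*

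*(c) For fixed $\lambda\in(\lambda_B,1]$ and fixed $\eta>0$, we have $|NB_\alpha-E(\lambda)|\le\eta$.*

At fixed load the depth therefore drops from order $1/(\log N\log\log N)$ to order $1/N$ when the load crosses $\lambda_B$.

Part (a) also covers sublinear numbers of targets. For $p\approx N^{1-\delta}$ with fixed $0<\delta\le1/3$, the depth at large $N$ has order $\delta/\log(1/\delta)$, with constants independent of $\delta$.

As an illustration, take the parameters of the basin simulations in Ref. [1], namely $\mu_N=1$, $v_2=6$ and $v_3=4$. Numerical evaluation of (2) and (8)–(11) gives $\lambda_R\approx0.19$ and $\lambda_B\approx0.22$. Those simulations erase randomly chosen components and find a crossover near load $0.62$. Stability against the worst perturbation is thus lost much earlier.

**Generalization to other targets.** The vanishing depth comes from the Hadamard structure, and no choice of columns avoids it at positive load.

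**Theorem 3.** *(a) Let $T$ be any set of $p\ge1$ nonconstant Sylvester–Hadamard columns, and put $\lambda=p/N$. At least half of the targets satisfy $B_\alpha,R_\alpha\le C/L$.*

*(b) Let the targets be $p\le cN$ independent, uniformly random $\pm1$ vectors of zero mean. For large even $N$, with probability at least $1-e^{-cN}$, all of them satisfy $B_\alpha,R_\alpha\ge c$.*

## DISCUSSION

**Summary.** Local stability allows $N-1$ hypersymmetric targets. If the depth is also required to stay bounded away from zero, the limiting capacity $p/N$ is zero for these targets and positive for generic ones.

In a well-mixed compartment with $NM$ molecular sites, the mean-field activation free energy is $NMB_\alpha k_{\rm B}T$. At fixed load below $\lambda_B$, it still grows with $N$, but sublinearly. Above $\lambda_B$ it tends to $ME(\lambda)k_{\rm B}T$, so additional species give no additional protection.

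**Localization inside the retrieval region.** Ref. [1] introduced the cubic repulsion to suppress localized states. Theorems 1 and 2 show that localized excitations survive it and set the depth of hypersymmetric retrieval states.

They also affect global stability, which Ref. [1] observed numerically in an open region for $N=32$. By Theorem 1(b), at fixed load, hypersymmetric retrieval states can remain global minima as $N\to\infty$ only on the Maxwell surface.

**Relationship to previous work.** Newman proved extensive barriers for Hebbian networks with random patterns [6], and Theorem 3(b) is a liquid analogue. Kanter and Sompolinsky showed that the self-coupling of the projection rule destroys basins of attraction [7]. The loads (11) describe a related effect, in which the continuous relaxation of all other components must be included. Spurious memories in the span of orthogonal patterns were studied by Bruck and Roychowdhury [8].

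The scale $\log N\log\log N$ is known from Talagrand's theorem on selecting characters [9] and from Green's work on random Cayley graphs [10]. The use of subspaces to produce sparse vectors appears in Refs. [11, 12]. The combinatorial step of Theorem 3(a) is Lemma 4 of Ref. [11], up to constants; that paper attributes the resulting obstruction to Bourgain.

Our Lemma 2 is a one-sided restricted isometry estimate, which we do not claim as a contribution. It follows the multiscale arguments of Refs. [9, 13] and the entropic descent of Burstein, Iosevich and Krause [14]. We include a proof because we need its dependence on the load.

The contributions here are the reduction of the nonlinear barrier problem to a sparse linear response, the resulting laws for $B_\alpha$ and $R_\alpha$, and the exact values of $\lambda_R$, $\lambda_B$ and $E(\lambda)$.

**Perspective.** We have not determined the prefactors in Theorem 2(a), the behavior exactly at the critical loads, or the critical loads of generic targets. Turning the barriers into lifetimes would also require a stochastic dynamics.

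## MATERIALS AND METHODS

**Hypersymmetric targets.** Label components and columns by $\mathbb F_2^k$, so that $\gamma^\beta_i=(-1)^{\beta\cdot i}$ and $T\subset\mathbb F_2^k\setminus\{0\}$. The columns are orthonormal and satisfy $\gamma^\alpha\gamma^\beta=\gamma^{\alpha+\beta}$. We write $\hat u(\beta)=\langle u\gamma^\beta\rangle$. A vector is *$\varepsilon$-sparse* if it has at most $\varepsilon N$ nonzero entries.

Ref. [1] fixes $p$ and requires each target to be a product of two others. For $\lambda\ge N^{-1/3}$, the product property fails with probability at most $Ne^{-\lambda^2(N/2-1)}$. For $\lambda=p/(N-1)$, the event $|T|=p$ has probability at least $1/N$. Our results therefore hold in that ensemble with probability $1-O(1/N)$. The proofs of Theorem 2(b,c) are unchanged if the load converges instead of being constant.

**Expansion around a retrieval state.** Let $\sigma$ be any $\pm1$ vector in $V$. By (2), the state $x=\rho_*(1+a_*\sigma)$ is stationary, and $\omega(x)$ does not depend on $\sigma$. Write $b_\sigma(z)$ for the vector with entries $b_{\sigma_i}(z_i)$, and similarly for other quantities indexed by a sign. Then

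$$\Delta\omega(z):=\omega(x+z)-\omega(x)=\langle b_\sigma(z)\rangle-\frac{v_2}2\|Pz\|^2+b_0(\langle z\rangle), \tag{12}$$

$$\langle z\,\nabla\omega(x+z)\rangle\ge\langle z\,b_\sigma'(z)\rangle-v_2\|Pz\|^2. \tag{13}$$

Here $b_0(t)=\phi_0(\rho_*+t)-\phi_0(\rho_*)-\phi_0'(\rho_*)t$ is convex, nonnegative and $O(t^2)$.

Let $D=\operatorname{diag}(d_{\sigma_i})$, $H=D-v_2P$ and $G=H^{-1}$. The Hessian is $H$ plus a nonnegative solvent term, and $H\ge\kappa$.

**Blocks of the Hessian.** Take $\sigma=\gamma^\alpha$, and put $\bar d=(d_++d_-)/2$ and $\tilde d=(d_+-d_-)/2$. Then $D$ is multiplication by $\bar d+\tilde d\gamma^\alpha$. Hence $G$ preserves each plane spanned by $\gamma^\beta$ and $\gamma^{\beta+\alpha}$, where it acts as

$$G^\tau=\begin{pmatrix}\bar d-v_2\tau_1&\tilde d\\ \tilde d&\bar d-v_2\tau_2\end{pmatrix}^{-1},\qquad \tau=(1_{\beta\in T},\,1_{\beta+\alpha\in T}). \tag{14}$$

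Apart from the pair $\{0,\alpha\}$, the types $\tau$ are independent and identically distributed.

The mean of $G^\tau$ has equal diagonal entries, so its eigenvectors are $(1,\pm1)/\sqrt2$. Evaluating the quadratic form of $G^\tau$ on them gives the three coefficients of (8), for zero, one and two targets in the pair. The mean block therefore acts as multiplication by $g_\sigma(\lambda)$.

## References

1. R. Braz Teixeira, G. Carugno, I. Neri and P. Sartori, *Liquid Hopfield model: retrieval and localization in multicomponent liquid mixtures*, arXiv:2310.18853.
2. R. P. Sear and J. A. Cuesta, Phys. Rev. Lett. **91**, 245701 (2003).
3. W. M. Jacobs, Phys. Rev. Lett. **126**, 258101 (2021).
4. D. Zwicker and L. Laan, Proc. Natl. Acad. Sci. USA **119**, e2201250119 (2022).
5. D. Marcato, R. Braz Teixeira, I. Neri and P. Sartori, *Metastable phase separation and information retrieval in multicomponent liquids*, arXiv:2509.10705.
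6. C. M. Newman, Neural Networks **1**, 223 (1988).
7. I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).
8. J. Bruck and V. P. Roychowdhury, IEEE Trans. Inf. Theory **36**, 393 (1990).
9. M. Talagrand, *Selecting a proportion of characters*, Israel J. Math. **108**, 173 (1998).
10. B. Green, Combinatorica **25**, 307 (2005).
11. O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, *Majorizing measures and proportional subsets of bounded orthonormal systems*, arXiv:0801.3556.
12. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, *An improved lower bound for sparse reconstruction from subsampled Hadamard matrices*, arXiv:1903.12135.
13. I. Haviv and O. Regev, in *Geometric Aspects of Functional Analysis* (Springer, 2017), p. 163.
14. W. Burstein, A. Iosevich and B. Krause, *Fourier ratio and restricted isometry via entropic descent*, arXiv:2609.22568; see also arXiv:2610.39025.
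15. S. Janson, T. Łuczak and A. Ruciński, *Random Graphs* (Wiley, 2000), Theorem 2.18(ii).
16. R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027, Theorem 5.58.

# Supplementary Information

## I. Properties of the critical loads

We have $\phi''\ge2\sqrt{v_3}$ and $b_\pm(t)=\int_0^tb_\pm'$. Hence $2\sqrt{v_3}\le s^R_\pm\le s^B_\pm$.

The matrices (14) satisfy $G^{00}\le G^{10}\le G^{11}$. The three coefficients of (8) are therefore ordered, and the first is strictly smaller than the last. So $g_\pm$ and $s_\pm$ are continuous and strictly increasing, with $s_\pm(0)=0$ and $s_\pm(1)=v_2$.

It follows that $0<\lambda_R\le\lambda_B$. Both inequalities in (11) hold for $\lambda<\lambda_X$, and at least one is strictly reversed for $\lambda>\lambda_X$.

For any $s$, the function $b_\pm(t)-st^2/2$ has at most three critical points, since its second derivative has at most two zeros. Its derivative tends to $-\infty$ as $t\downarrow-x_\pm$, and it grows cubically as $t\to\infty$. It thus attains its minimum in the interior.

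For $s=v_2$ this function is $W(x_\pm+t)-W(x_\pm)$. Hence $x_\pm$ are the only local minima of $W$. Because $W'$ changes sign at the other well, $s_\pm^R<v_2$, and so $\lambda_R<1$.

If the wells are equally deep, both are global minima. Then $s^B_\pm\ge v_2$ and $\lambda_B=1$. Otherwise $s^B<v_2$ for the shallower well, so $\lambda_B<1$. The deeper well is then the unique, nondegenerate global minimum, and its $s^B$ is strictly greater than $v_2$.

Now let $\lambda>\lambda_B$, and let $e$ be the potential (9) of the shallower well. It takes a negative value, and $e''(0)>0$. It therefore has exactly three critical points: the origin, a negative minimum $t_1$, and a maximum $t^\ddagger$ between them. We have $E(\lambda)=e(t^\ddagger)$. On the closed side of $t^\ddagger$ that contains the origin, $e(t)\ge ct^2$.

## II. Degenerate paths: proof of Theorem 1

Let $m\ge0$ be the largest integer with $2^m-1\le mL/4$. Maximality gives $2^m>(m+1)L/8$. In particular $m+1\ge c\log(2+L)$, and hence $2^m\ge c\Lambda$. Since $L\le\log N$, we also have $2^m=N^{o(1)}$.

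**Lemma 1.** *With high probability, for all distinct $\alpha,\beta\in\mathbb F_2^k$ there is an $m$-dimensional subspace $U$ such that $U\cap\operatorname{span}(\alpha,\beta)=\{0\}$ and $\alpha+h,\ \beta+h\in T$ for all $h\in U\setminus\{0\}$.*

*Proof.* The case $m=0$ is trivial. Fix a subspace $Y$ of dimension $k-2$ that meets $\operatorname{span}(\alpha,\beta)$ only at $0$. Call $h\in Y\setminus\{0\}$ *good* if $\alpha+h,\beta+h\in T$. These events are independent and have probability $\lambda^2$.

For each $m$-dimensional $U\subset Y$, let $A_U$ be the event that all its nonzero elements are good. Janson's inequality [15] bounds the probability that no $A_U$ occurs by $\exp(-\mu^2/\bar\Delta)$, where

$$\mu=\sum_U\Pr(A_U),\qquad\bar\Delta=\sum_{U\cap U'\ne\{0\}}\Pr(A_U\cap A_{U'}).$$

The second sum runs over ordered pairs and includes $U=U'$.

A uniformly random $U'$ contains $j$ given independent vectors with probability at most $2^{j(m-k+2)}$. A given $U$ has at most $2^{jm}$ such tuples. Thus

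$$\Pr[\dim(U\cap U')=j]\le(4^{m+1}/N)^j.$$

For $1\le j\le m$ we have $(2^j-1)/j\le L/4$. Since $1/\lambda\le N^{1/L}$, this gives $\lambda^{-2(2^j-1)}\le N^{j/2}$. Therefore, for large $N$,

$$\frac{\bar\Delta}{\mu^2}=\sum_{j=1}^m\Pr[\dim(U\cap U')=j]\,\lambda^{-2(2^j-1)}\le\sum_{j\ge1}\left(\frac{4^{m+1}}{\sqrt N}\right)^j\le N^{-1/3}.$$

A union bound over $\alpha,\beta$ completes the proof. ∎

Divide the components into $2^m$ equal *cells*, the cosets of $U^\perp$. The indicator $1_{\mathcal C}$ of a cell is a linear combination of the $\gamma^h$ with $h\in U$.

*Part (a).* For distinct $\alpha,\beta\in T$, Lemma 1 gives $1_{\mathcal C}\gamma^\alpha\in V$ and $1_{\mathcal C}\gamma^\beta\in V$ for every cell. Let $\sigma^j$ equal $\gamma^\beta$ on the first $j$ cells and $\gamma^\alpha$ on the others. Each $\sigma^j$ is a $\pm1$ vector in $V$. So the states $y^j=\rho_*(1+a_*\sigma^j)$ are stationary, have equal $\omega$, and have Hessian at least $\kappa$.

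Since $\alpha+\beta\notin U$, the step $z=y^{j+1}-y^j$ is nonzero on exactly half of one cell. It lies in $V$, so (12) gives, for $0\le t\le1$,

$$\omega(y^j+tz)-\omega(y^j)=\langle W(y^j+tz)-W(y^j)\rangle\le C2^{-m}. \tag{S1}$$

*Part (b).* Apply Lemma 1 with $\beta=0$. Within one cell, let $S$ be the set of components at which $x^\alpha$ occupies the shallower well, say $x_\pm$. It has density $f=2^{-m-1}$, and

$$1_S=\tfrac12 1_{\mathcal C}(1\pm\gamma^\alpha)\in V+\mathbb R\mathbf 1.$$

Hence $\|P1_S\|^2=f-f^2$, and

$$\Delta\omega(t1_S)=f\,[W(x_\pm+t)-W(x_\pm)]+O(f^2).$$

Move $t$ until $x_\pm+t$ reaches the deeper well. If $L$ is large enough, then $f$ is small, the path is admissible, and the final value is negative. The maximum along the path is at most $Cf$. ∎

## III. Response to sparse perturbations

**Lemma 2.** *Fix $0<\eta\le1/4$, and let $N^{-1/3}\le\lambda\le1$. Let $\xi_\beta$, $\beta\in\mathbb F_2^k$, be independent Bernoulli variables with means $\pi_\beta\le\lambda$. There is $c_\eta>0$ such that, with probability at least $1-N^{-3}$, every $(c_\eta/\Lambda)$-sparse $u$ satisfies*

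$$\sum_\beta(\xi_\beta-\pi_\beta)\hat u(\beta)^2\le7\eta\|u\|^2.$$

*Proof.* Normalize $\langle|u|\rangle=1$. By the Cauchy–Schwarz inequality, $K:=\|u\|^2\ge\Lambda/c_\eta$.

*Step 1: a short description of $u$.* Let $\nu$ be the probability measure on $\mathbb F_2^k\times\{\pm1\}$ with mass $|u_i|/N$ at $(i,\operatorname{sign}u_i)$. Put $\chi_\beta(i,\zeta)=\zeta\gamma_i^\beta$, so that $\nu(\chi_\beta)=\hat u(\beta)$. By Jensen's inequality, the relative entropy of $\nu$ with respect to the uniform measure is

$$\log2+\langle|u|\log|u|\rangle\le\log2K.$$

Start with $y$ uniform, and run stages $n=1,2,\dots$ with $t_n=2^{-n}$. While some $\chi\in\{\pm\chi_\beta\}$ satisfies $\nu(\chi)-y(\chi)>t_n$, replace $y$ by $ye^{t_n\chi}/y(e^{t_n\chi})$. By Hoeffding's lemma, each update lowers the relative entropy of $\nu$ with respect to $y$ by

$$t_n\nu(\chi)-\log y(e^{t_n\chi})\ge t_n^2/2.$$

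If stage $n$ has $r_n$ updates, then $\sum_nr_nt_n^2\le2\log2K$.

Let $w_n(\beta)=y(\chi_\beta)$ at the end of stage $n$, and let $w_0=0$. Then $|w_n-\hat u|\le t_n$ for all $n\ge0$.

Record the updates and the ends of the stages as a word in $2N+1$ letters. The first $n$ stages give a word of length $\ell_n=\sum_{j\le n}(r_j+1)$, which determines $w_0,\dots,w_n$. Moreover,

$$\sum_nt_n^2\ell_n=\tfrac43\sum_j(r_j+1)t_j^2\le4\log2K. \tag{S2}$$

*Step 2: decomposition by size.* Set $h_n(\beta)=w_n(\beta)^2$ if $n$ is the first index with $|w_n(\beta)|\ge t_n/\eta$, and set $h_n(\beta)=0$ otherwise. Such an index exists exactly when $\hat u(\beta)\ne0$.

At that index, $|w_n-\hat u|\le\eta|w_n|$ and $|w_n|\le|w_{n-1}|+3t_n\le3t_n/\eta$. Consequently

$$0\le h_n\le\frac{9t_n^2}{\eta^2},\qquad\Big|\hat u^2-\sum_nh_n\Big|\le4\eta\,\hat u^2. \tag{S3}$$

*Step 3: a union bound.* Put $\theta=(\eta/2)\log(e/\lambda)$. Then $\lambda\theta e^\theta\le\eta$, so $\lambda(e^\theta-1-\theta)\le\eta\theta$. For any fixed function $h$ with values in $[0,A]$, it follows that

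$$\mathbb E\exp\Big[\frac\theta A\sum_\beta(\xi_\beta-\pi_\beta)h(\beta)\Big]\le\exp\Big[\frac{\eta\theta}A\sum_\beta h(\beta)\Big].$$

By Markov's inequality, except with probability $(2N+1)^{-4\ell}$,

$$\sum_\beta(\xi_\beta-\pi_\beta)h(\beta)\le\eta\sum_\beta h(\beta)+\frac{4A\ell\log(2N+1)}\theta.$$

Apply this to the function $h_n$ of every word of length $\ell$ that can arise in Step 1, with $A=9t_n^2/\eta^2$. The total failure probability is at most $\sum_{\ell\ge1}(2N+1)^{-3\ell}\le N^{-3}$.

On the remaining event, sum over $n$ and use (S2), (S3) and $\sum_\beta\hat u(\beta)^2=K$. This gives

$$\sum_\beta(\xi_\beta-\pi_\beta)\hat u(\beta)^2\le6\eta K+C\eta^{-3}L\log2K.$$

Since $K\ge L\log(2+L)/c_\eta$, the last term is at most $\eta K$ when $c_\eta$ is small enough. ∎

**Lemma 3.** *Fix $\eta>0$, and let $N^{-1/3}\le\lambda\le1$. With high probability, for every $\alpha\in T$ and $\sigma=\gamma^\alpha$,*

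$$\langle u\,Gu\rangle\le\langle(g_\sigma(\lambda)+\eta)u^2\rangle\quad\text{for all }(c/\Lambda)\text{-sparse }u, \tag{S4}$$

$$\max_{i,j}|G_{ij}-g_{\sigma_i}(\lambda)\delta_{ij}|\le C\sqrt{\log N/N}. \tag{S5}$$

*Proof.* Condition on $\alpha\in T$. Choose one representative $\beta$ from each pair $\{\beta,\beta+\alpha\}\ne\{0,\alpha\}$.

For each of the three types $\tau\ne00$, the matrix $G^\tau-G^{00}$ is positive semidefinite, with norm at most $1/\kappa$. Its quadratic form is a sum of two terms of the form

$$\big(q_1\hat u(\beta)+q_2\hat u(\beta+\alpha)\big)^2=\widehat{u'}(\beta)^2,\qquad u'=(q_1+q_2\gamma^\alpha)u.$$

The coefficients $q_1,q_2$ do not depend on $\beta$. The vector $u'$ is as sparse as $u$, and $\|u'\|\le C\|u\|$.

Let $\xi_\beta$ indicate that the pair represented by $\beta$ has type $\tau$, and set $\xi_\beta=0$ if $\beta$ is not a representative. These variables are independent, with means at most $\lambda$. Apply Lemma 2 for each type, with a sufficiently small parameter. The total contribution of these pairs to $\langle u\,Gu\rangle$ then exceeds its mean by at most $\eta\|u\|^2/2$. That mean is at most $\langle g_\sigma u^2\rangle$.

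For $\varepsilon$-sparse $u$, the pair $\{0,\alpha\}$ contributes at most

$$\frac{\hat u(0)^2+\hat u(\alpha)^2}{\kappa}\le\frac{2\varepsilon}{\kappa}\|u\|^2.$$

Reducing $c$ if necessary proves (S4).

By (14), each entry $G_{ij}$ is a sum of $N/2$ independent terms of size $O(1/N)$. Its mean is $g_{\sigma_i}\delta_{ij}+O(1/N)$. Hoeffding's inequality gives (S5).

Both estimates fail with probability $O(N^{-3})$ for each $\alpha$, and we sum over $\alpha$. ∎

## IV. Lower bounds: proof of Theorem 2(a)

The next lemma reduces the nonlinear problem to single-component potentials. It holds for any set of zero-mean $\pm1$ targets.

**Lemma 4.** *Let $\psi_\pm(t)$ be either $b_\pm(t)$ or $tb_\pm'(t)/2$. Fix $\bar g_\pm>0$ and $\bar s_\pm>d_\pm-1/\bar g_\pm$. Suppose that $\langle u\,Gu\rangle\le\langle\bar g_\sigma u^2\rangle$ for all $\varepsilon$-sparse $u$. Then there are $c,\delta_0>0$, independent of $N$ and $\varepsilon$, such that for $0<\delta\le\delta_0$ and all admissible $z$ with $\|z\|^2\le\delta^2\varepsilon$,*

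$$\langle\psi_\sigma(z)\rangle-\frac{v_2}2\|Pz\|^2\ \ge\ c\|z\|^2+\Big\langle1_{\{|z|>\delta\}}\Big[\psi_\sigma(z)-\frac{\bar s_\sigma}2z^2\Big]\Big\rangle. \tag{S6}$$

*Proof.* Choose $\vartheta\in(0,1)$ with $d_\pm-(1-\vartheta)/\bar g_\pm\le\bar s_\pm$. Since $\psi_\pm(t)=d_\pm t^2/2+O(|t|^3)$, we can choose $\delta_0$ such that

$$\psi_\pm(t)-\tfrac12d_\pm t^2\ge-\tfrac14\vartheta\kappa t^2\qquad\text{for }|t|\le\delta_0.$$

The set $S=\{i:|z_i|>\delta\}$ has at most $\varepsilon N$ elements. Put $u=1_Sz/\bar g_\sigma$. Expanding $\langle(z-Gu)\,H(z-Gu)\rangle\ge0$ gives

$$\langle z\,Hz\rangle\ge2\langle zu\rangle-\langle u\,Gu\rangle\ge\langle1_Sz^2/\bar g_\sigma\rangle.$$

Together with $H\ge\kappa$, this yields

$$\langle z\,Hz\rangle\ge\vartheta\kappa\|z\|^2+(1-\vartheta)\langle1_Sz^2/\bar g_\sigma\rangle.$$

The left side of (S6) equals $\frac12\langle z\,Hz\rangle+\langle\psi_\sigma(z)-\frac12d_\sigma z^2\rangle$. Splitting the last average over $S$ and its complement gives (S6) with $c=\vartheta\kappa/4$. ∎

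Let $\lambda\le\lambda'<\lambda_X$. Take $\bar s_\pm=s_\pm^X$ and $\bar g_\pm=g_\pm(\lambda')+\eta$, with $\eta$ so small that $d_\pm-1/\bar g_\pm<s^X_\pm$. By (S4) and the monotonicity of $g_\pm$, Lemma 4 applies with $\varepsilon=c/\Lambda$.

Use $\psi=b$ for $X=B$, and $\psi=tb'/2$ for $X=R$. By (10), the last term of (S6) is nonnegative. On a ball $\|z\|^2\le c/\Lambda$, Eqs. (12) and (13) then give, respectively,

$$\Delta\omega(z)\ge c\|z\|^2,\qquad\langle z\,\nabla\omega(x^\alpha+z)\rangle\ge c\|z\|^2. \tag{S7}$$

In the first case, every path in (5) must cross the boundary of the ball. In the second, the ball contains no other stationary state. This proves the lower bounds, and Theorem 1(a) supplies the upper bounds. ∎

## V. Single-component defects: proof of Theorem 2(b,c)

Write $|\cdot|$ for the unnormalized Euclidean norm. Fix a component $i$, let $e=e_{\sigma_i}$, and define the response profile $f_j=G_{ji}/G_{ii}$. It has the following properties:

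- We have $f_i=1$, and $\max_{j\ne i}|f_j|=o(1)$ by (S5).
- We have $|f|\le C$, because $G\le1/\kappa$.
- We have $\sum_jf_j=O(1)$, because $G\mathbf 1\in\operatorname{span}(\mathbf 1,\gamma^\alpha)$.
- The vector $Hf$ vanishes except at $i$, where it equals $1/G_{ii}$.

Every $z$ can be written uniquely as $z=tf+w$ with $w_i=0$, and then

$$z\cdot Hz=\frac{t^2}{G_{ii}}+w\cdot Hw.$$

Let $t$ range over a compact subset of $(-x_{\sigma_i},\infty)$, and let $|w|\le\delta$ with $\delta$ small. Expand (12) to second order at all components $j\ne i$. The remainder in $N\Delta\omega$ is at most $C\sum_{j\ne i}|z_j|^3\le C|w|^3+o(1)$. The solvent term $Nb_0$ is nonnegative, and is $O(1/N)$ when $w=0$. Therefore, uniformly,

$$N\Delta\omega(tf)=e(t)+o(1),\qquad N\Delta\omega(tf+w)\ge e(t)+\frac\kappa4|w|^2-o(1). \tag{S8}$$

*Part (b).* Choose $i$ with $s_{\sigma_i}(\lambda)>s^R_{\sigma_i}$. Then $e'(t)/t$ is negative somewhere and positive near both ends of its domain. So $e$ has a strict local minimum $t_1\ne0$.

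Consider the set $|t-t_1|\le\delta$, $|w|\le\delta$, with $\delta<|t_1|$ small. For large $N$, Eq. (S8) shows that $\omega$ is greater on its boundary than at its center. The set therefore contains an interior local minimum. This minimum differs from $x^\alpha$ and has $\|z\|^2\le C/N$.

Conversely, $\|z\|^2\le\delta^2/N$ implies $\max_j|z_j|\le\delta$. For small $\delta$ the Hessian is at least $\kappa/2$ on this ball, so $R_\alpha\ge\delta^2/N$.

*Part (c), upper bound.* Choose $i$ in the shallower well, with $t_1$ and $t^\ddagger$ as in Sec. I. Follow the path $z=tf$ from $t=0$ to $t=t_1$. By (S8), it ends strictly below $\omega(x^\alpha)$ and rises by $[E(\lambda)+o(1)]/N$.

*Part (c), lower bound.* By Sec. I, we can choose $\bar s_\pm$ slightly above $s_\pm(\lambda)$ so that the functions $b_\pm(t)-\bar s_\pm t^2/2$ satisfy the following:

- For the deeper well, the function is nonnegative everywhere.
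- For the shallower well, it is nonnegative on the side of $t^\ddagger$ that contains $0$, and it is at least $E(\lambda)-\eta$ at $t^\ddagger$.

By (S4), Lemma 4 applies with these $\bar s_\pm$, with $\psi=b$, and with $\delta<|t^\ddagger|$.

Let $\mathcal N$ be the set of $z$ with $\|z\|^2\le c/\Lambda$ for which no component of the shallower well lies beyond $t^\ddagger$. On $\mathcal N$, every term on the right of (S6) is nonnegative, so $\Delta\omega\ge c\|z\|^2$. Every path in (5) must therefore leave $\mathcal N$.

At its first exit there are two possibilities. If $\|z\|^2=c/\Lambda$, then $\Delta\omega$ is at least of order $1/\Lambda$, which is much larger than $1/N$. Otherwise a component of the shallower well is at $t^\ddagger$, and (S6) gives $N\Delta\omega\ge E(\lambda)-\eta$. ∎

## VI. Other targets: proof of Theorem 3

*Part (a).* If $L<2$, put $m=0$. Otherwise choose $m$ with $L/4<2^m\le L/2$. We claim that every $A\subset T$ with $|A|\ge p/2$ contains an affine subspace of dimension $m$. This is trivial for $m=0$.

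For $m\ge1$, count the tuples $(\beta,h_1,\dots,h_m)$ for which all $2^m$ points $\beta+\sum_{j\in I}h_j$ lie in $A$. Applying the Cauchy–Schwarz inequality $m$ times shows that their number is at least

$$(\lambda/2)^{2^m}N^{m+1}\ge(\lambda/e)^{L/2}N^{m+1}=N^{m+1/2}.$$

Fewer than $2^mN^m$ tuples have linearly dependent $h_j$. Since $2^m<\sqrt N$, the claim follows.

Hence at least half of the targets $\alpha$ satisfy $\alpha+U\subset T$ for some subspace $U$ of dimension $m$. For a cell $\mathcal C$ of $U$, the vector $(1-2\cdot1_{\mathcal C})\gamma^\alpha$ is another $\pm1$ vector in $V$. It gives a degenerate minimum at squared distance at most $C2^{-m}$. As in (S1), the barrier to it is at most $C2^{-m}\le C'/L$.

*Part (b).* A uniformly random zero-mean sign vector can be generated by matching the components at random and giving each pair opposite random signs. Conditioning on the matching shows that $\mathbb Ee^{u\cdot\gamma}\le e^{|u|^2}$.

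Let $\Gamma$ be the $N\times p$ matrix of targets. For Euclidean unit vectors $u$ and $w$, we obtain $\Pr(u\cdot\Gamma w>t)\le e^{-t^2/4}$. Fix $\eta>0$. Take a union bound over supports of size $\lfloor\varepsilon N\rfloor$ and over $1/4$-nets of the two unit spheres. If $\varepsilon$ and $p/N$ are small enough, then with probability $1-e^{-cN}$,

$$|\Gamma^{\mathsf T}u|\le\eta\sqrt N\,|u|\qquad\text{for all }\varepsilon\text{-sparse }u.$$

We next use the following result [16]. If a matrix has $p\le n$ independent, isotropic, subgaussian columns in $\mathbb R^n$, each of norm $\sqrt n$, then its smallest singular value is at least $\sqrt n-C\sqrt p-t$ with probability at least $1-2e^{-ct^2}$. The constants depend only on the subgaussian norm.

The columns $\sqrt{(N-1)/N}\,\gamma^\alpha$ satisfy these hypotheses in the hyperplane $\mathbf 1^\perp$, with $n=N-1$. For small $p/N$, the smallest singular value of $\Gamma$ is thus at least $\sqrt N/2$ with probability $1-e^{-cN}$. Consequently $\|Pu\|\le2\eta\|u\|$ for all $\varepsilon$-sparse $u$.

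The identity $G=D^{-1}+v_2D^{-1}PG$ now gives, for every target,

$$\langle u\,Gu\rangle\le\langle(1/d_\sigma+C\eta)u^2\rangle\qquad\text{for all }\varepsilon\text{-sparse }u.$$

For small fixed $\eta$, Lemma 4 applies with $\bar g_\pm=1/d_\pm+C\eta$ and $\bar s_\pm=2\sqrt{v_3}\le s_\pm^R\le s_\pm^B$. Both inequalities in (S7) then hold on a ball whose radius does not depend on $N$. Hence $B_\alpha,R_\alpha\ge c$. ∎
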